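# Identification of Prognosis Markers from Partially Matched Gene Sets: A Sharp Coverage Threshold for Heterogeneous Gaussian Studies

Claude

*Autonomous unpublished manuscript*

## Summary

Integrative analysis pools studies that share their markers but differ in their effects. In practice the studies also measure different genes. We ask how many such studies are needed to identify the markers exactly. We consider accelerated failure time models with Gaussian gene expressions and independent censoring. Studies are drawn from an unknown population, and each has its own coefficients and its own covariance matrix, with eigenvalues in $[1,\kappa]$. Each study measures each gene independently with probability $\omega$, and each marker has root mean square effect at least $b$. We prove that the worst-case number of studies changes its order in $b$ at

$$\omega_c=\left(\frac{\kappa-1}{\kappa+1}\right)^2 .$$

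For $\omega_c\le\omega<1$ it is $b^{-4}$ up to logarithmic factors, and a polynomial-time method attains it. For $\omega<\omega_c$ every method needs $b^{-4-c}$ studies for some $c>0$. The upper bound needs enough observed events, and study sizes that exceed the number of markers by a polylogarithmic factor. The lower bounds hold for arbitrarily large studies when of order $\log^2(1/b)$ markers are allowed. We also find, up to an additive constant, the smallest panel size at which the markers are identifiable at all.

**Keywords:** Integrative analysis; Marker identification; Partially matched gene sets; Minimax sample complexity; Phase transition

## 1. Introduction

Cancer profiling studies usually measure thousands of genes on few patients, and their gene lists reproduce poorly. Pooling studies is a natural remedy. Ma, Dai, Huang and Xie (2012) pooled four breast cancer studies under accelerated failure time (AFT) models with a common set of markers and study-specific coefficients.

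Those studies measured between 7,650 and 24,481 genes, of which only 2,555 were common to all four. Ma et al. proposed to handle an unmeasured gene by setting its coefficient to zero and rescaling its penalty. In their data analysis they kept only the common genes. Neither device removes the main difficulty. When a marker is absent from a panel, genes correlated with it acquire nonzero coefficients. The other studies cannot supply the missing correlations, because their correlations and effects are different.

Existing theory mostly treats the two complications separately. Corrections for missing covariates (Loh and Wainwright 2012), methods for block-wise missing data (Yu et al. 2020; Xue and Qu 2021) and generalized meta-analysis (Kundu et al. 2019) target one regression model common to all sources. Results on shared supports with heterogeneous coefficients assume that every study observes every covariate (Kolar et al. 2011; Lounici et al. 2011; Ramesh et al. 2019; Wang and Honorio 2020). The closest phenomenon we know is in population recovery. There the cost of estimating the frequency of a binary string changes order when half of the bits are erased (Polyanskiy et al. 2017). In our problem the erased objects are rows and columns of a random covariance matrix, and the target is a zero in its inverse.

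The goal of this article is to determine what pooling can achieve when both complications are present. Under the Gaussian model of Section 2, we obtain three results. First, at any fixed coverage the markers can be identified in polynomial time, although no study need measure all of them. Second, there is an exact critical coverage below which the cost has a larger polynomial order. Third, there is a panel size below which no number of studies suffices. Below the critical coverage we bound the polynomial order from both sides, but do not determine it exactly.

Section 2 describes the model and the method. Section 3 presents the results, and Section 4 relates them to the breast cancer studies. Section 5 discusses limitations. Formal statements and complete proofs are in the Appendix.

## 2. Integrative Analysis with Partially Matched Gene Sets

### 2.1 Data and model settings

There are $d\ge2$ genes and $M$ studies, each with $n$ independent patients. In study $m$ the log event time is

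$$T^{(m)}=\beta^{(m)\prime}X^{(m)}+\varepsilon^{(m)},\qquad X^{(m)}\sim N(0,\Sigma^{(m)}). \tag{1}$$

The error absorbs the intercept and has an unknown distribution. The expressions, the error and the log censoring time $T^c\in(-\infty,\infty]$ are independent. We observe $Y=\min(T,T^c)$, $\delta=I(T\le T^c)$ and the expressions of the genes in a panel $P^{(m)}$. The panel is the same for all patients of a study. Each gene belongs to it with probability $\omega$, which we call the coverage.

The matrix $\Sigma^{(m)}$, the vector $\beta^{(m)}$ and the error and censoring distributions are drawn jointly from an unknown population $\Pi$, independently over $m$. All $\beta^{(m)}$ have the same support $S$, with $|S|\le q\le d$, and $E_\Pi\beta_j^2\ge b^2$ for $j\in S$. The eigenvalues of $\Sigma^{(m)}$ lie in $[1,\kappa]$, where $\kappa>1$. We drop the superscript when discussing one study, and write

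$$L=\log\frac1b,\qquad r=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \rho=\frac{1+\sqrt{1-\omega}}{\sqrt\omega}.$$

Since $(r+r^{-1})/2=\omega_c^{-1/2}$ and $(\rho+\rho^{-1})/2=\omega^{-1/2}$, we have $\rho\le r$ exactly when $\omega\ge\omega_c$.

### 2.2 Inverse coverage weighted estimation

We use the bounded response $R=\delta/(1+e^Y)$ and assume $E\{R(1-R)\}\ge c_0$ in every study. Put $v=E(XR)$. Following Brillinger (1983), we show in the Appendix that $\eta=\Sigma^{-1}v$ is a nonzero multiple of $\beta$. Kaplan–Meier weights are therefore not needed.

For a set of genes $A$ and $j\in A$, define

$$\tau_j(A)=\big\{E_\Pi(\Sigma_A^{-1}v_A)_j^2\big\}^{1/2}.$$

The task is to estimate $\tau_j(A)$ from studies that each measure only part of $A$. Let $H=\{(\kappa+1)I-2\Sigma_A\}/(\kappa-1)$, so that $\|H\|\le1$. With $\mathsf T_l$ the Chebyshev polynomials,

$$\Sigma_A^{-1}=\kappa^{-1/2}\Big\{I+2\sum_{l\ge1}r^{-l}\,\mathsf T_l(H)\Big\}. \tag{2}$$

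Let $\pi_k(H)$ be this series stopped at $l=k$, where $k$ is the least positive integer with $r^{-k}\le(r-1)c_0b/(16\kappa)$. Kong and Valiant (2018) used polynomial approximation of the inverse for a related purpose with fully observed covariates.

Divide the patients of a study into $2k+2$ batches of size $\lfloor n/(2k+2)\rfloor$. Sample moments from separate batches give independent unbiased estimates $\hat v,\tilde v$ of $v_A$ and $\hat H_l,\tilde H_l$ of $H$, for $0\le l<k$. For $V\subseteq A$, let $D_V$ be the coordinate projection on $V$. Define the linear map $\hat G_V$ by

$$y_0=D_Vx,\quad y_1=D_V\hat H_0y_0,\quad y_{l+1}=2D_V\hat H_ly_l-y_{l-1},$$

$$\hat G_Vx=\kappa^{-1/2}\Big(y_0+2\sum_{l=1}^kr^{-l}y_l\Big). \tag{3}$$

Define $\tilde G_V$ likewise from the $\tilde H_l$. With $e_j$ the $j$th coordinate vector, put

$$F(V)=\tilde v'\,\tilde G_V\,e_je_j'\,\hat G_V\,\hat v .$$

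This uses only the genes in $V$. Expand the matrix products and collect the terms whose indices form exactly the set $W$. This gives $F(V)=\sum_{W\subseteq V}c_W$, with $c_W=0$ when $|W|>2k+1$. The estimate from one study is the Horvitz–Thompson (1952) sum

$$\hat F=\sum_{W\subseteq A\cap P}\omega^{-|W|}c_W. \tag{4}$$

Given the parameters of the study, its mean is $\{e_j'\pi_k(H)v_A\}^2$.

### 2.3 Marker selection

Let $K=\lceil8\kappa^3\log\{1/(c_0b)\}\rceil$ and divide the studies into $K+1$ equal groups. To estimate $\tau_j(A)$ from a group, take the median of the means of (4) over $\lceil C\log(dK)\rceil$ subgroups, for a large absolute constant $C$. Let $\hat\tau_j(A)$ be the square root of the positive part of this median.

1. Start with $A=\emptyset$.
2. Using a new group of studies, compute $\hat\tau_j(A\cup\{j\})$ for all $j\notin A$. Add to $A$ the $q$ genes with the largest values, or all remaining genes if there are fewer.
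3. Carry out Step 2 a total of $K$ times.
4. Using the last group, return $\hat S=\{j\in A:\hat\tau_j(A)>c_0b/2\}$.

### 2.4 Computational algorithm

The sum (4) need not be enumerated. Keep each gene of $A\cap P$ independently with probability $z$, and call the resulting set $V_z$. Given the data, $E\,F(V_z)$ is a polynomial in $z$ of degree at most $2k+1$, and $\hat F$ is its value at $z=1/\omega$. We simulate this polynomial at $2k+2$ equally spaced points of $[0,1]$ and extrapolate by Lagrange's formula. Deleting further genes in order to extrapolate to full coverage parallels the simulation-extrapolation idea of Cook and Stefanski (1994).

## 3. The Number of Studies Needed

Let $M^*$ be the least $M$ for which some procedure returns $S$ with probability at least $3/4$ under every admissible population. Fix $\kappa$, $\omega<1$ and $c_0$, and let $b\to0$. Suppose that $q\ge CL^2$, $n\ge CqL^6$ and $\log d=b^{-o(1)}$. Theorems 1–3 give

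$$M^*=b^{-4+o(1)}\quad\text{if and only if}\quad\omega\ge\omega_c .$$

For $\omega<\omega_c$ they give, with $c=c(\omega,\kappa)>0$,

$$\max\Big\{4+c,\ \frac{2\log(1/\omega)}{\log r}\Big\}-o(1)\ \le\ \frac{\log M^*}{L}\ \le\ \frac{4\log\rho}{\log r}+o(1). \tag{5}$$

The ratio of the two bounds tends to one as $\omega\to0$.

**Table 1.** Critical coverage and bounds on the exponent of $1/b$.

| $\kappa$ | $\omega_c$ | $\omega=0.9$ | $\omega=0.5$ | $\omega=0.1$ |
|---|---|---|---|---|
| 4 | 0.36 | 4 | 4 | [4.19, 6.63] |
| 9 | 0.64 | 4 | (4, 5.09] | [6.64, 10.50] |
| 25 | 0.85 | 4 | (4, 8.70] | [11.35, 17.94] |

The two sides of the threshold arise from different mechanisms. For the upper bound, weighting inflates the $l$th term of (2) by a factor of order at most $\rho^l$, whatever the number of genes. The weighted series converges when $\rho<r$.

For the lower bound, when $\omega<\omega_c$ an exact collinearity can be hidden among genes whose measured part looks well conditioned. Such a collinearity leaves room for an unobserved confounder. Well-conditioned populations can imitate this confounder closely enough to make a noise gene look like a marker.

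Theorem 2 also covers panels chosen by design. The smallest panel size at which $S$ is identifiable is $2\log(1/b)/\log r+O(1)$, provided that $q$ is at least of this size.

## 4. Implications for Breast Cancer Studies

Ma et al. (2012) simulated autoregressive gene correlations of $0.3$ and $0.7$. These have eigenvalue ratios of at most about $3.45$ and $32.1$, for which $\omega_c$ is $0.30$ and $0.88$. Their three smaller platforms have between $0.31$ and $0.52$ times as many genes as the largest. The threshold thus falls in a range met in practice. This comparison is only indicative, since our results concern the worst case and real panels are not random.

One consequence needs no randomness of the panels. Suppose that each of four platforms omits at least one gene. Choose one omitted gene per platform and extend these to a set of five genes. By Theorem 2(ii), if $q\ge5$ and $b$ is below a constant depending on $\kappa$, two admissible populations have different markers and the same data distribution on all four platforms. Further studies on those platforms cannot separate them.

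## 5. Discussion

With a complete panel, one arbitrarily large study determines the markers. Once any fixed fraction of the genes is missing, about $b^{-4}$ heterogeneous studies are needed in the worst case, however large each is. Below $\omega_c$ the polynomial order increases.

The results have limitations. The method uses known values of $\omega,\kappa,q,b$ and $c_0$. It relies on centered Gaussian expressions and on censoring that is independent of them. Panels must be independent of the study parameters. Known unequal inclusion probabilities, all at least $\omega$, reduce to our setting by deleting genes at random. The constants and logarithmic factors have not been optimized, and the method has not been evaluated on data. The exact exponent in (5) remains open.

## References

Brillinger DR. A generalized linear model with "Gaussian" regressor variables. In: A Festschrift for Erich L. Lehmann. Wadsworth; 1983. p. 97–114.

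Cook JR, Stefanski LA. Simulation-extrapolation estimation in parametric measurement error models. JASA. 1994; 89:1314–1328.

Horvitz DG, Thompson DJ. A generalization of sampling without replacement from a finite universe. JASA. 1952; 47:663–685.

Kolar M, Lafferty J, Wasserman L. Union support recovery in multi-task learning. JMLR. 2011; 12:2415–2435.

Kong W, Valiant G. Estimating learnability in the sublinear data regime. 2018. arXiv:1805.01626.

Kundu P, Tang R, Chatterjee N. Generalized meta-analysis for multiple regression models across studies with disparate covariate information. Biometrika. 2019; 106:567–585.

Loh PL, Wainwright MJ. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Annals of Statistics. 2012; 40:1637–1664.

Lounici K, Pontil M, van de Geer S, Tsybakov AB. Oracle inequalities and optimal inference under group sparsity. Annals of Statistics. 2011; 39:2164–2204.

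Ma S, Dai Y, Huang J, Xie Y. Identification of breast cancer prognosis markers via integrative analysis. Computational Statistics and Data Analysis. 2012; 56:2718–2728.

Polyanskiy Y, Suresh AT, Wu Y. Sample complexity of population recovery. COLT. 2017.

Ramesh L, Murthy CR, Tyagi H. Sample-measurement tradeoff in support recovery under a subgaussian prior. 2019. arXiv:1912.11247.

Wang Z, Honorio J. The sample complexity of meta sparse regression. 2020. arXiv:2002.09587.

Xue F, Qu A. Integrating multisource block-wise missing data in model selection. JASA. 2021; 116:1914–1927.

Yu G, Li Q, Shen D, Liu Y. Optimal sparse linear prediction for block-missing multi-modality data without imputation. JASA. 2020; 115:1406–1419.

## Appendix: Asymptotic Properties

We first analyze the proposed method, then treat small panels, and finally prove that the threshold is sharp. In model (1) we assume the following.

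**(A1)** There is a set $S$ with $|S|\le q$ such that $\{j:\beta_j\ne0\}=S$ almost surely under $\Pi$, and $E_\Pi\beta_j^2\ge b^2$ for $j\in S$.

**(A2)** Almost surely, $I\preceq\Sigma\preceq\kappa I$.

**(A3)** Almost surely, the study has $E\{R(1-R)\}\ge c_0$, where $0<c_0\le3/16$.

**(A4)** The events $\{j\in P^{(m)}\}$ have probability $\omega\in(0,1)$ and are independent of each other and of everything else.

Condition (A3) holds for some $c_0$ if a fixed fraction of patients have an observed event in a fixed bounded window of log time. An uncensored $T\sim N(0,1)$ satisfies it, because then $R(1-R)\ge1/4-T^2/16$. Populations satisfying (A1)–(A3) are called admissible.

Throughout, $b\le1/3$. The constants $c,C>0$ depend only on $(\kappa,\omega,c_0)$ and may change from line to line.

### The proposed estimate

**Theorem 1.** *Suppose that (A1)–(A4) hold, that $n\ge CqL^6$, and that*

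$$M\ge CL^6\,b^{-4\max\{1,\ \log\rho/\log r\}}\log d .$$

*Then the method of Section 2 satisfies $\Pr(\hat S=S)\ge1-d^{-2}$. The number of arithmetic operations is polynomial in $n,d,M$ and $1/b$.*

The number of markers enters the required study size but not the required number of studies.

**Proof.** *Step 1: censoring.* Let $Z=\beta'X$ have variance $s^2>0$ and density $\phi_s$. For fixed $(\varepsilon,T^c)$, the response $R$ is a nonincreasing function of $Z$, and $-dR\ge R(1-R)\,dZ$ as measures. Integration by parts gives

$$E(ZR)=s^2E\int\phi_s\,dR\le-c_0s^2 .$$

Since $E(X\mid Z,\varepsilon,T^c)=\Sigma\beta Z/s^2$, we obtain $\eta=-c'\beta$ with a study-specific $c'\ge c_0$. If $\beta=0$, then $\eta=0$. Also $\eta'\Sigma\eta\le ER^2\le1$, so $|v|^2\le\kappa$.

*Step 2: the weights.* Fix $A$ and the parameters of a study. Let $\mathcal H$ be the Hilbert space of $\mathbb R^A$-valued functions of the panel, with squared norm $E|x|^2$. Matrices act on it pointwise. Put $\xi_i=I(i\in P)/\omega$ and $\xi_W=\prod_{i\in W}\xi_i$. Define

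$$(\mathcal Ex)_i=\xi_i\,E_ix_i,$$

where $E_i$ averages over $\xi_i$ alone. Then $\mathcal E^2=\mathcal E$ and $\mathcal E(\xi_We_i)=\xi_{W\cup\{i\}}e_i$. Thus $\mathcal E$ attaches a weight to a gene only the first time that gene appears in a product. It follows that

$$\hat F=\tilde v'\,\tilde G_{\mathcal E}\,e_je_j'\,\hat G_{\mathcal E}\,\hat v, \tag{6}$$

where $D_V$ is replaced by $\mathcal E$ in (3). This bookkeeping is in the spirit of Zhandry (2019). The next lemma adapts the product of two reflections of Szegedy (2004) to a non-orthogonal projection.

**Lemma 1.** *If $H$ is symmetric and $\|H\|\le1$, then $\|\mathsf T_l(\mathcal EH\mathcal E)\mathcal E\|\le\omega^{-1/2}\rho^l$ for all $l\ge0$.*

To prove the lemma, let $\sigma^2=(1-\omega)/\omega$. The functions $1$ and $(\xi_i-1)/\sigma$ form an orthonormal basis for functions of $\xi_i$. On the $i$th coordinate, $\mathcal E$ acts in this basis as $\begin{pmatrix}1&0\\ \sigma&0\end{pmatrix}$, tensored with the identity. Hence

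$$\|\mathcal E\|=\omega^{-1/2},\qquad\|2\mathcal E-I\|=\sigma+\sqrt{1+\sigma^2}=\rho .$$

On $\mathcal H\oplus\mathcal H$ put

$$\mathcal P=\begin{pmatrix}\mathcal E&0\\0&0\end{pmatrix},\quad\mathcal U=\begin{pmatrix}H&(I-H^2)^{1/2}\\(I-H^2)^{1/2}&-H\end{pmatrix},\quad\mathcal W=(2\mathcal P-I)\,\mathcal U .$$

The operator $\mathcal U$ is an orthogonal involution. So $\mathcal W^{-1}=\mathcal U(2\mathcal P-I)$, and $\|\mathcal W^{\pm1}\|\le\rho$. Moreover $\tfrac12(\mathcal W+\mathcal W^{-1})\mathcal P=\mathcal P\mathcal U\mathcal P$. Therefore

$$\mathsf T_l(\mathcal P\mathcal U\mathcal P)\mathcal P=\tfrac12(\mathcal W^l+\mathcal W^{-l})\mathcal P .$$

Taking the upper left block proves the lemma.

*Step 3: sampling error.* Norms now also average over patients. Let $\mathcal K=\mathcal EH\mathcal E$ and $\Delta_l=\hat H_l-H$. We have $E(X_AX_A'-\Sigma_A)^2=\Sigma_A\operatorname{tr}\Sigma_A+\Sigma_A^2$. The algorithm uses only sets with $|A|\le CqL$, and $k\le CL$. The condition on $n$ therefore gives $\|E\Delta_l^2\|\le\epsilon^2$, where $\epsilon=\sqrt\omega/(4k^2)$.

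Let $x$ be independent of the $\hat H_l$. Solving the recursion (3), with $\mathcal E$ in place of $D_V$, gives

$$y_l=\mathsf T_l(\mathcal K)\mathcal Ex+\sum_{i<l}\{2-I(i=0)\}\,\mathsf U_{l-1-i}(\mathcal K)\,\mathcal E\Delta_iy_i .$$

Here $\mathsf U_t=\sum_{i=0}^t\mathsf T_{|t-2i|}$ is the Chebyshev polynomial of the second kind. Since $\Delta_i$ is independent of $y_i$, Lemma 1 yields

$$\rho^{-l}\|y_l\|\le\omega^{-1/2}\|x\|+2k\epsilon\,\omega^{-1/2}\sum_{i<l}\rho^{-i}\|y_i\| .$$

By induction, $\|y_l\|\le2\omega^{-1/2}\rho^l\|x\|$ for $l\le k$. Apply this twice in (6), and use $E|\hat v|^2,E|\tilde v|^2\le C$ and $k=L/\log r+O(1)$. We obtain

$$E\hat F^2\le C\Big\{\sum_{l=0}^k(\rho/r)^l\Big\}^4\le CL^4\,b^{\,4-4\max\{1,\ \log\rho/\log r\}} . \tag{7}$$

The same argument with the orthogonal projection $D_V$ gives $EF(V)^2\le C$ for every $V$. The absolute values of the Lagrange coefficients in Section 2.4 sum to at most $(2e/\omega)^{2k+1}$. Hence $b^{-C}$ simulations give an unbiased version of $\hat F$ that still satisfies (7).

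*Step 4: selection.* Put $t=c_0b/(4\kappa)$. By (2) and the choice of $k$,

$$|\pi_k(H)v_A-\Sigma_A^{-1}v_A|\le2r^{-k}/(r-1)\le t/2 .$$

So $(E\hat F)^{1/2}$ is within $t/2$ of $\tau_j(A)$. By (7) and Chebyshev's inequality, each subgroup mean is within $t^2/4$ of $E\hat F$ with probability at least $3/4$. Each round uses new studies. Hoeffding's inequality for the medians and a union bound show that, with probability at least $1-d^{-2}$, every computed $\hat\tau_j$ has error at most $t$. We work on this event.

Let $\mathcal R(A)=E_\Pi\operatorname{Var}(\eta'X\mid X_A)$ and $D=S\setminus A$. The conditional covariance matrix $\Sigma_{\cdot|A}$ has eigenvalues in $[1,\kappa]$. Hence $\mathcal R(A)\ge|D|c_0^2b^2$.

Put $g=\Sigma_{\cdot|A}\eta_{A^c}$, and write $\tau_j=\tau_j(A\cup\{j\})$ for $j\notin A$. The coefficient of gene $j$ in the regression on $A\cup\{j\}$ is $g_j/\operatorname{Var}(X_j\mid X_A)$. Thus

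$$\kappa^{-2}E_\Pi g_j^2\le\tau_j^2\le E_\Pi g_j^2 .$$

Also $E_\Pi|g_D|^2\ge\mathcal R(A)$. Let $B$ be the set of genes added in a round. Comparing its $|D|$ top-ranked genes with $D$ gives

$$|\tau_B|\ge|\tau_D|-2t\sqrt{|D|}\ge\sqrt{\mathcal R(A)}/(2\kappa).$$

Adding $B$ reduces $\mathcal R(A)$ by at least $E_\Pi|g_B|^2/\kappa\ge\mathcal R(A)/(4\kappa^3)$. Since $\mathcal R(\emptyset)\le1$, after $K$ rounds $\mathcal R(A)<c_0^2b^2$, and so $S\subseteq A$. Then $\tau_j(A)$ is zero off $S$ and at least $c_0b$ on $S$. The last step of the algorithm returns $S$. ∎

### Small panels

Say that panels of size $p$ identify the markers if the following holds. Whenever two admissible populations give the same data distribution for every $n$ and every panel of at most $p$ genes, they have the same $S$.

**Theorem 2.** *There are constants $C=C(\kappa,c_0)$ and $c_\kappa>0$ with the following properties.*

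*(i) Panels of size $p\ge2L/\log r+C$ identify the markers.*

*(ii) Let $k\ge1$ be any integer with $b\le c_\kappa r^{-k}$ and $2k+1\le q$. For every set of $2k+1$ genes, there are two admissible populations with different markers that give the same data distribution on every panel not containing that whole set.*

*(iii) Under (A4), if $q\ge2L/\log r+C$, then $M^*\ge c\,b^{-2\log(1/\omega)/\log r}$ for every $n$.*

Parts (i) and (ii) locate the smallest identifying panel size up to an additive constant.

**Proof.** (i) Take $A$ to be the set of all genes in Section 2.2. Each $Ec_W$ is determined by the data distribution on the panel $W$, and $|W|\le2k+1$. By Step 4 above, $(\sum_WEc_W)^{1/2}$ exceeds $c_0b/2$ exactly when $j\in S$.

(ii) The construction uses the fact that the sign of a cycle cannot be seen on a proper subset of its vertices, up to sign changes (Harary 1953). Label the chosen genes $-k,\dots,k$, and let all other genes be independent standard normal noise. Let $\Sigma$ be tridiagonal, with diagonal entries $(\kappa+1)/2$ and adjacent entries $-(\kappa-1)/4$. It satisfies (A2). Put

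$$\beta_j^\pm=\frac2{\kappa-1}\cdot\frac{r^j\pm r^{-j}}{r^{k+1}\pm r^{-k-1}} .$$

Direct calculation gives $\Sigma\beta^\pm=(e_k\pm e_{-k})/2$, so $\beta^{\pm\prime}\Sigma\beta^\pm\le1/2$. Take no censoring, and Gaussian errors that make $T\sim N(0,1)$. We have $\beta_0^-=0$, while all other entries of $\beta^\pm$ are at least $c_\kappa r^{-k}$ in absolute value.

Obtain two admissible populations by multiplying each gene by an independent uniform sign, drawn once per study. Suppose that gene $j$ is not measured. Changing the signs of all genes to its left then maps one observed covariance matrix of $(X,T)$ to the other. The two data distributions are therefore equal.

(iii) Take the largest $k$ with $b\le c_\kappa r^{-k}$. If there is no such $k\ge1$, the bound is trivial for small $c$. Otherwise, the total variation distance between the data from $M$ studies is at most $M\omega^{2k+1}$. Correct identification with probability $3/4$ requires this distance to be at least $1/2$. ∎

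### Sharpness of the threshold

**Theorem 3.** *Assume (A4). For all sufficiently small $b$, all $q\ge CL^2$ and all $n$:*

*(i) $M^*\ge c\,b^{-4}L^{-4}$ for every $\omega<1$;*

*(ii) $M^*\ge b^{-4-c}$ if $\omega<\omega_c$.*

The bounds hold even if each study reveals the exact joint distribution of its measured genes and the uncensored event time. In the two populations constructed below, the disputed gene has coefficient zero in every study under one, and absolute coefficient at least $b$ in every study under the other.

**Proof.** *Step 1: a family of studies.* Fix $1<\lambda_-<\lambda_+<\kappa$ and $\omega'\in(\omega,1)$. Let $N=\lceil C_1L\rceil$ and $p=\lfloor\omega'N\rfloor$. Let $J\le L$ be a nonnegative integer and $\ell\in(0,1]$, both chosen later.

We use a disputed gene $X_*$ and blocks $0,\dots,J$ of $N$ genes each. The remaining genes are independent standard normal noise. Block $i$ has a covariance matrix $\Sigma_i$ with spectrum in $[\lambda_-,\lambda_+]$, and two vectors $\alpha_i,\gamma_i\in\mathbb R^N$. These triples are independent across blocks. Each $\gamma_i$ is standard normal and independent of everything else. Each $\alpha_i$ is conditionally centered normal with covariance at most $3I/2$. In block $0$, we take $\Sigma_0=\lambda_-I$ and $\alpha_0$ standard normal.

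Put $\bar\Sigma=\operatorname{diag}(\Sigma_i)$, $\alpha=(\alpha_0,\ell\alpha_1,\dots,\ell\alpha_J)$ and $\gamma=(\gamma_0,\dots,\gamma_J)$. Let $\varsigma^2=c_1/\{(J+1)N\}$. Give the block genes, $X_*$ and the uncensored $T$ the centered normal law with covariance

$$\begin{pmatrix}\bar\Sigma&\varsigma\bar\Sigma^{1/2}\alpha&\varsigma\bar\Sigma^{1/2}\gamma\\ \cdot&\lambda_-&\varsigma^2(\alpha'\gamma+s)\\ \cdot&\cdot&1\end{pmatrix}. \tag{8}$$

Under the null, $s=0$. Under the alternative, $s=\pm s_0$ with an independent uniform sign, where $s_0=\kappa b/\varsigma^2$.

Condition on $|\alpha|^2,|\gamma|^2\le4(J+1)N$. For small $c_1$, the matrix (8) is then positive definite, and (A2) and (A3) hold. The coefficients are

$$\beta_*=\frac{\varsigma^2s}{\lambda_--\varsigma^2|\alpha|^2},\qquad\beta_{\rm blocks}=\varsigma\bar\Sigma^{-1/2}(\gamma-\beta_*\alpha).$$

By the spherical symmetry of $\gamma$, each block coefficient is almost surely nonzero and has mean square at least $c\varsigma^2\ge b^2$. Both populations are admissible, and $X_*$ is a marker only under the alternative.

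Except with probability $(J+1)e^{-cN}$, a panel contains at most $p$ genes of each block. Enlarge it to contain $X_*$ and a set $P_i$ of exactly $p$ genes in block $i$. For large $C_1$, this exception and the preceding conditioning together have probability at most $b^{10}$ per study. We ignore both at that cost in total variation.

Let $B_i=(\Sigma_i)_{P_iP_i}$. The matrix $B_i^{-1/2}(\Sigma_i^{1/2})_{P_i\cdot}$ has orthonormal rows. Complete it, uniformly at random, to an orthogonal matrix $O_i$. Write $O_i\alpha_i=(\alpha_{i1},\alpha_{i2})$ and $O_i\gamma_i=(\gamma_{i1},\gamma_{i2})$, with first parts of length $p$. The measured part of (8) is a function of the record

$$\Big((B_i,\alpha_{i1},\gamma_{i1})_{i\le J},\ t\Big),\qquad t=s+\alpha_{02}'\gamma_{02}+\ell\sum_{i\ge1}\alpha_{i2}'\gamma_{i2}. \tag{9}$$

Suppose that the null and alternative laws of this record, or of a larger record, have squared Hellinger distance $\mathsf h^2$. The data from $M$ studies are then at total variation distance at most $\sqrt M\,\mathsf h+2Mb^{10}$. Hence

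$$M^*\ge c\min(\mathsf h^{-2},b^{-10}). \tag{10}$$

*Step 2: proof of (i).* With $D=N-p$, the variable $\alpha_{02}'\gamma_{02}$ has characteristic function $(1+\xi^2)^{-D/2}$. Call its density $f_D$. Then

$$f_D''=f_D-f_{D-2},\qquad f_D''''=f_D-2f_{D-2}+f_{D-4}.$$

The density $f_D$ is a normal scale mixture with $\chi^2_D$ variance. Comparing the mixing laws gives, for $i=1,2$,

$$\int f_{D-2i}^2/f_D\le\Gamma(D/2)\Gamma(D/2-2i)/\Gamma(D/2-i)^2\le C .$$

Also $|(\log f_D)'|\le1$, because $f_D$ is a convolution with the standard Laplace density. So translation by $x$ has norm at most $e^{|x|/2}$ on $L^2(1/f_D)$.

Let $\mathsf S$ denote convolution with the uniform law on $\pm s_0$. Let $\mathsf L$ denote convolution with the law of $\ell$ times a standard Laplace variable, so that $\mathsf Lf-f=\ell^2\mathsf Lf''$. This identity and Taylor's formula give, for $f=f_D$ and in the norm of $L^2(1/f)$,

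$$\|f''\|\le C,\qquad\|\mathsf Sf-f-\tfrac12s_0^2f''\|\le Cs_0^4,\qquad\|\ell^{-2}(\mathsf Lf-f)-f''\|\le C\ell^2. \tag{11}$$

By Jensen's inequality, (11) also holds when $f$ is the convolution of $f_D$ with any probability law.

For $J=0$ the two laws of (9) differ only in the independent coordinate $t$. So $\mathsf h^2\le Cs_0^4\le Cb^4L^4$, and (10) proves (i).

*Step 3: blocks with a movable eigenvalue.* Now let $\omega<\omega_c$. Choose $\kappa'=\lambda_+/\lambda_-$ and $\omega'$ so that $\omega<\omega'<\{(\kappa'-1)/(\kappa'+1)\}^2$. Put

$$\mu=\frac1{\kappa'+1},\qquad a=1-\omega'-\mu,\qquad\theta_*=\frac1{\kappa'-1},\qquad\theta_c=\sqrt{\frac{(1-\omega')\mu(1-\mu)}{\omega'}}-\mu .$$

The upper bound on $\omega'$ is equivalent to $\theta_*<\theta_c$, and this is the only use of $\omega<\omega_c$. In particular $\theta_c>0$, which implies $a>0$ and $\theta_c<a/\omega'$. Choose an integer $m=\mu N+O(1)$ such that $\nu=(N-p-m-1)/2$ is an integer.

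We describe one of the blocks $1,\dots,J$, omitting its index. Let $W$ be a uniform $N\times m$ matrix with orthonormal columns. Let $u\in\mathbb R^m$ be an independent uniform unit vector, and put $e=Wu$. For $-1<\theta\le0$ and $0\le h\le1/2$, set

$$\Sigma=\lambda_+I-(\lambda_+-\lambda_-)W(I+\theta uu')W',\qquad\alpha\mid W,u\sim N(0,I+hee').$$

The vector $e$ is an eigenvector with eigenvalue $\lambda(\theta)=\lambda_--(\lambda_+-\lambda_-)\theta$. This lies in $[\lambda_-,\lambda_+]$ for the permitted $\theta$. It vanishes at the forbidden value $\theta_*$.

In the record, replace $B$ by $Z=W_P(I+\theta uu')^{1/2}$. This determines $B=\lambda_+I-(\lambda_+-\lambda_-)ZZ'$. Let $Q_1$ be the law of $(Z,O\alpha,O\gamma)$ at $\theta=h=0$. Under $Q_1$ the three components are independent, and the last two are standard normal. The matrix $Z$ has density proportional to $\det(I-Z'Z)^\nu$ on $\|Z\|<1$ (Eaton 1989, Chapter 7).

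By a linear change of variables and the matrix determinant lemma, the likelihood ratio of $Z$ given $u$ is

$$w_\theta(Z,u)=(1+\theta)^{-p/2-\nu}\,(u'A_\theta u)^\nu,\qquad A_\theta=I+\theta(I-Z'Z)^{-1},$$

wherever $A_\theta$ is positive definite. For $\bar y<1$, let $\mathcal G=\{\|Z\|^2\le\bar y\}$. For complex $\theta$ with real part above $-1$, use the same formula to define

$$\Xi_\theta=I(\mathcal G)\,E_u\{w_\theta(Z,u)\,uu'\}.$$

**Lemma 2.** *There are $\bar y<1$ and a bounded convex complex neighborhood $\Omega$ of $[0,\theta_*]$, symmetric about the real axis, such that for all large $N$*

$$Q_1(\mathcal G^c)\le e^{-cN},\qquad\sup_{\theta\in\Omega}E_{Q_1}\big(m\|\Xi_\theta\|\big)^2\le C .$$

*Here $\bar y,\Omega,c$ and $C$ do not depend on $N$.*

The lemma is proved at the end. Fix $0<\theta_0<1-\bar y$ with $[-\theta_0,0]\subset\Omega$. For $\theta\in[-\theta_0,0]$ we have $\|Z\|\le\|W_P\|$, so $\mathcal G^c$ again has probability at most $e^{-cN}$.

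For these $\theta$, let $\Lambda_{\theta,h}$ be the density of $(Z,O\alpha,O\gamma)$ relative to $Q_1$, multiplied by $I(\mathcal G)$. The unit vector $Oe$ has first part $\{\lambda(\theta)/(1+\theta)\}^{1/2}B^{-1/2}Zu$, and its second part has a uniform direction. Expanding the Gaussian likelihood ratio in $h$ gives

$$\Lambda_{\theta,h}=\Lambda_\theta+h\dot\Lambda_\theta+O(h^2)\quad\text{in }L^2(Q_1), \tag{12}$$

where

$$\Lambda_\theta=\operatorname{tr}\Xi_\theta,\qquad\mathsf F_\theta=\frac{\lambda(\theta)}{1+\theta}B^{-1/2}Z\,\Xi_\theta Z'B^{-1/2},$$

$$2\dot\Lambda_\theta=\alpha_1'\mathsf F_\theta\alpha_1-\operatorname{tr}\mathsf F_\theta+(\Lambda_\theta-\operatorname{tr}\mathsf F_\theta)\Big(\frac{|\alpha_2|^2}{D}-1\Big).$$

Here $(\alpha_1,\alpha_2)=O\alpha$. The nuclear norm of $\mathsf F_\theta$ is at most $Cm\|\Xi_\theta\|$. By Lemma 2, $\Lambda_\theta$ and $\dot\Lambda_\theta$ are therefore holomorphic maps from $\Omega$ to $L^2(Q_1)$, with norms at most $C$.

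Since $\lambda(\theta_*)=0$,

$$2\dot\Lambda_{\theta_*}=\Lambda_{\theta_*}\,(|\alpha_2|^2/D-1). \tag{13}$$

Weighting by $|\alpha_2|^2/D$ turns a $\chi_D^2$ variable into a $\chi^2_{D+2}$ variable. Its effect on $\alpha_2'\gamma_2$ is to add an independent standard Laplace variable. At $\theta_*$, a null perturbation thus acts on $t$ as a true effect would, apart from the factor $\Lambda_{\theta_*}$.

*Step 4: imitating a true effect.* We remove that factor by using many blocks, and then return to permitted values of $\theta$.

The functions $E_{Q_1}\Lambda_\theta$ are bounded on $\Omega$ and tend to one on $[-\theta_0,0]$. By Vitali's theorem, $E_{Q_1}\Lambda_{\theta_*}\to1$. Let $\bar a\Lambda_{\theta_*}$ be the orthogonal projection of $\Lambda_0=I(\mathcal G)$ on $\Lambda_{\theta_*}$, and put $\Delta=\Lambda_0-\bar a\Lambda_{\theta_*}$. For large $N$ we then have $|\bar a|\le2$ and $\|\Delta\|\le r_0$, with a constant $r_0\in(0,1)$. Set $\ell^2=r_0^J$ and

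$$\Phi(\theta)=\frac2{\ell^2}\sum_{i=1}^J(\Lambda_0-\bar a\Lambda_\theta)^{\otimes(i-1)}\otimes\bar a\dot\Lambda_\theta\otimes\Lambda_0^{\otimes(J-i)} .$$

This is holomorphic on $\Omega$, with norm at most $C^J$ in $L^2(Q_1^{\otimes J})$.

Let $Q$ be the law of the record when $s$ and all $(\theta_i,h_i)$ are zero. Let $f$ be the density of $t$ under $Q$. Passing from the variables of the blocks to the record is a conditional expectation, and so contracts $L^2$ norms. By (13), each term of $\Phi(\theta_*)$ has the same effect on $t$, and the remaining factors telescope. The image of $\Phi(\theta_*)$ is therefore

$$\big(\Lambda_0^{\otimes J}-\Delta^{\otimes J}\big)\,\frac{\mathsf Lf-f}{\ell^2f}=I(\mathcal G_J)\,\frac{f''}f+O(r_0^J)\quad\text{in }L^2(Q). \tag{14}$$

Here $\mathcal G_J$ is the event that $\mathcal G$ holds in all $J$ blocks, and we used (11).

Next map $\Omega$ conformally onto the unit disc, with $0\mapsto0$ and positive derivative there. The point $\theta_*$ goes to some $z_*\in(0,1)$. Choose $x_0>0$ so small that $[-x_0,0]$ pulls back into $[-\theta_0,0]$ and $(z_*+x_0)/(1-x_0)<1$. Interpolate $\Phi$ at $n_1$ equally spaced points of $[-x_0,0]$. By Hermite's remainder formula, the error at $z_*$ is at most

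$$C^J\{(z_*+x_0)/(1-x_0)\}^{n_1}.$$

The absolute values of the Lagrange coefficients sum to at most $C^{n_1}$.

Take $n_1=CJ$ with a large constant. At each node, replace $\dot\Lambda_\theta$ by $(\Lambda_{\theta,h}-\Lambda_{\theta,0})/h$, where $h=C^{-J}$ for a sufficiently large constant. By (12), the total error is at most $r_0^J$.

Expanding the tensor products now gives a finitely supported signed measure $\varpi$ on permitted configurations $(\theta_i,h_i)_{1\le i\le J}$. It has total mass zero, because every term contains a difference in $h$. Its total variation is at most $C_2^J$. When $s=0$, the corresponding signed mixture of record laws has, on $\mathcal G_J$, the $Q$-density

$$f''/f+O(r_0^J)\quad\text{in }L^2(Q). \tag{15}$$

Enlarge $C_2$ so that the density $\bigotimes_i\Lambda_{\theta_i,h_i}$ of every configuration used also has norm at most $C_2^J$. Choose $J=\lfloor c_2L\rfloor$, with $c_2\le1$ so small that $C_2^{2J}\le1/b$. The construction then uses $O(L^2)$ genes, and $s_0=O(bL^2)$.

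*Step 5: the two populations.* Write $\varpi=\varpi^+-\varpi^-$ for the Jordan decomposition. Let $\delta_0$ be the point mass at the zero configuration.

- Under the null, draw the configuration from the normalization of $\delta_0+\frac12s_0^2\varpi^+$, and set $s=0$.
- Under the alternative, draw it from the normalization of $\delta_0+\frac12s_0^2\varpi^-$, and set $s=\pm s_0$.

The two normalizing constants are equal and lie in $[1,2]$. In particular, the null law of the record is at least $Q/2$.

On $\mathcal G_J$, the difference of the unnormalized $Q$-densities has three terms. The first is $(\mathsf Sf-f)/f$. The second is $-s_0^2/2$ times (15). By (11), their sum has norm at most $C(s_0^2r_0^J+s_0^4)$.

The third term is $s_0^2/2$ times the change in the $\varpi^-$ mixture caused by adding $\pm s_0$ to $t$. The variable $\alpha_{02}'\gamma_{02}$ is independent of the other blocks. Applying (11) to it, before passing to the record, bounds this term by $Cs_0^4C_2^{2J}\le Cs_0^4/b$.

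Consequently,

$$\mathsf h^2\le Cs_0^4\,(r_0^J+s_0^2/b)^2+2Je^{-cN}\le b^{4+c}$$

for large $C_1$ and small $b$. By (10), this proves (ii). ∎

**Proof of Lemma 2.** The contour method follows the analysis of subcritical spiked models by Johnstone and Onatski (2020). We need a version that is uniform for complex $\theta$ and holds in mean square.

Under $Q_1$, the eigenvalues $y_1,\dots,y_m$ of $Z'Z$ are those of $(W_1+W_2)^{-1}W_1$, for independent standard $m\times m$ Wishart matrices with $p$ and $N-p$ degrees of freedom. We use three known facts.

(a) The empirical law of the $y_i$ converges to a law $\mathfrak w$ on $[0,y_+]$, and $\max_iy_i\to y_+$ in probability, where

$$y_+=\big\{\sqrt{\omega'(1-\mu)}+\sqrt{\mu(1-\omega')}\big\}^2$$

(Wachter 1980; Bai and Silverstein 1998). For $\zeta>y_+$, the function $\psi=\mu\int y(\zeta-y)^{-1}d\mathfrak w$ is the branch, vanishing at infinity, of

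$$\zeta\psi(1+\psi)=(\psi+\omega')(\psi+\mu).$$

(b) If $g$ is holomorphic near $[0,y_+]$, then $\sum_ig(y_i)-m\int g\,d\mathfrak w$ is bounded in probability. This follows from the central limit theorem for $F$-matrices of Zheng (2012). The centering there uses the finite-$N$ dimension ratios. They differ from their limits by $O(1/N)$, which changes the centering by $O(1)$.

(c) A real function of $W$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2}$ (Meckes 2019, Chapter 5).

Substitute $\psi=\omega'(\mu+\theta)/(a-\omega'\theta)$ in (a). This gives

$$\zeta(\theta)=\frac{(1+\theta)(\mu+\omega'\theta)}{\mu+\theta}.$$

On $(-\mu,\theta_c]$ this function decreases from infinity to $y_+$, and $\zeta(0)=1$. For $0\le\theta<\theta_c$ we therefore have

$$\mu\int\frac{d\mathfrak w(y)}{\zeta(\theta)-y}=\frac{(1-\mu)(\mu+\theta)}{(1+\theta)(a-\omega'\theta)}. \tag{16}$$

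Since $\theta_*<\theta_c$, we may choose $y_+<\bar y<\zeta(\theta_*)$. Facts (a) and (c) give $Q_1(\mathcal G^c)\le e^{-cN}$.

For a standard normal vector $x\in\mathbb R^m$ and small $z$,

$$E(e^{zx'Ax/2}xx')=\det(I-zA)^{-1/2}(I-zA)^{-1}.$$

Compare coefficients of $z^\nu$ and separate the length of $x$ from its direction. With $\mathrm B$ the beta function, this gives, on $\mathcal G$,

$$\Xi_\theta=\frac{\mathrm B(\nu+1,m/2)}{2(1+\theta)^{p/2+\nu}}\cdot\frac1{2\pi i}\oint z^{-\nu-1}\det(I-zA_\theta)^{-1/2}(I-zA_\theta)^{-1}dz. \tag{17}$$

Write $A_\theta(y)=1+\theta/(1-y)$, and put

$$z(\theta)=\frac{a-\omega'\theta}{(1-\omega')(1+\theta)} .$$

Direct calculation gives

$$1-z(\theta)=\frac{\mu+\theta}{(1-\omega')(1+\theta)},\qquad1-z(\theta)A_\theta(y)=\{1-z(\theta)\}\frac{\zeta(\theta)-y}{1-y}. \tag{18}$$

So $0<z(\theta)A_\theta(y)<1$ for $\theta\in[0,\theta_*]$ and $y\in[0,\bar y]$. By compactness, $|z(\theta)A_\theta(y)|\le1-c$ on complex neighborhoods $\Omega$ and $\mathcal O$ of these two intervals. We take the contour $z=z(\theta)e^{i\varphi}$, $|\varphi|\le\pi$, in (17).

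Define

$$\Psi(z,\theta)=-(1-\mu)\log(1+\theta)-a\log z-\mu\int\log\{1-zA_\theta(y)\}\,d\mathfrak w(y).$$

Use (16), (18) and $1-\zeta(\theta)=\theta(a-\omega'\theta)/(\mu+\theta)$. At $z=z(\theta)$ they give

$$\partial_\theta\Psi=-\frac{1-\mu}{1+\theta}+\frac z{1-z}\,\mu\int\frac{d\mathfrak w}{\zeta-y}=0,$$

$$z\,\partial_z\Psi=-(1-\omega')+\frac1{1-z}\Big\{\mu+(1-\zeta)\,\mu\int\frac{d\mathfrak w}{\zeta-y}\Big\}=0 .$$

Both identities extend to $\Omega$ by analyticity. Hence $\Psi(z(\theta),\theta)$ equals the constant

$$\Psi_0=-a\log\frac a{a+\mu}-\mu\log\frac\mu{a+\mu}.$$

For real $\theta\in[0,\theta_*]$, the function $\varphi\mapsto\operatorname{Re}\Psi(z(\theta)e^{i\varphi},\theta)$ has a unique and nondegenerate maximum at zero, because $0<z(\theta)A_\theta(y)<1$. Its first derivative at zero vanishes for every $\theta\in\Omega$. After shrinking $\Omega$ to a convex symmetric neighborhood, compactness gives

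$$\operatorname{Re}\Psi(z(\theta)e^{i\varphi},\theta)\le\Psi_0-c\varphi^2 . \tag{19}$$

It remains to control the random part of the determinant. Let $g$ be bounded and holomorphic on $\mathcal O$, and put

$$\Upsilon(g)=\sum_ig\{\min(y_i,\bar y)\}-m\int g\,d\mathfrak w .$$

As a function of $W$, this is Lipschitz with constant at most $C\sqrt m\sup_{\mathcal O}|g|$. By (c), its real and imaginary parts are subgaussian about their means, with variance parameter at most $C\sup_{\mathcal O}|g|^2$. Together with (b), this shows that $E\Upsilon(g)$ is bounded in $N$ for each $g$. The uniform boundedness principle then gives $|E\Upsilon(g)|\le C\sup_{\mathcal O}|g|$.

Therefore $Ee^{|\Upsilon(g)|}\le C$, uniformly over the bounded family $g=\log\{1-zA_\theta(\cdot)\}$ that occurs on our contours.

On $\mathcal G$, the integrand of (17), multiplied by $(1+\theta)^{-p/2-\nu}$, has norm at most $C\exp\{N\operatorname{Re}\Psi/2+|\Upsilon(g)|/2\}$. Stirling's formula gives $\mathrm B(\nu+1,m/2)\le CN^{-1/2}e^{-N\Psi_0/2}$. Minkowski's inequality and (19) now yield

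$$\big(E\|\Xi_\theta\|^2\big)^{1/2}\le CN^{-1/2}\int_{-\pi}^\pi e^{-cN\varphi^2}d\varphi\le C/N$$

for all $\theta\in\Omega$. This proves the lemma. ∎
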